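# Gain-Scheduling Margins of the Singularity-Free Guiding Vector Field with Prescribed Physical Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singularity-free guiding vector field (SF-GVF) with prescribed physical speed (PPS) converges exponentially to regular paths in $\mathbb R^n$ when its diagonal gain matrix is constant. We ask whether the gains may vary independently, at arbitrary rates, within an interval $[k_-,Rk_-]$. For $2\le n\le 9$, convergence remains global and exponential for *every* ratio $R$. For $10\le n\le 34$, it remains so, uniformly over paths and schedules, *if and only if*
$$R<\frac{9(n-1)+n\sqrt{8(n-1)}}{n-9}.$$
Above this value, a smooth schedule destabilizes a smooth closed path. For $n\ge35$, we locate the critical ratio within $10^{-5}$ of $17+12\sqrt2$. We further show that, for $n\le9$ and arbitrary bounded nonnegative gains, the path error never exceeds $3/\sqrt{10-n}$ times its initial value, and that this constant is optimal. By contrast, scheduling can destabilize the conventional SF-GVF already in the plane. The results concern a robot that moves along the integral curves of the field.

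## I. Introduction

A guiding vector field (GVF) steers a robot toward a geometric path and along it without a timed reference [1], [2]. The SF-GVF of [3] adds the path parameter as a virtual coordinate, which allows global convergence to closed and self-intersecting paths. Recently, Xiao et al. [4] rescaled this field so that the speed along the path can be prescribed and the path-error dynamics do not depend on the parameterization.

In [4], the speed is scheduled along the path, whereas the gains $k_1,\dots,k_n$ of the coordinate axes are constant. It is natural to schedule these as well. For example, one may raise the vertical gain near the ground, or switch off an axis while its measurement is unavailable. However, the Lyapunov function $\frac12\sum_i k_i\phi_i^2$ used in [3], [4] contains the gains, and it need not decrease when they change. The difficulty is real, since the virtual coordinate transfers error between axes. The flatness-based extension [5] also uses constant gains. The formation controller [6] avoids the transfer by feeding the actual parameter rate forward, which gives a different field.

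Our question is one of stability under arbitrary switching, and we borrow several ideas from that subject. These are destabilization by averaging [7], nonquadratic Lyapunov functions [8], and weighted $\ell^1$ norms for diagonally dominant systems [9]. In general, the averaging test is only necessary for stability, even for positive systems [10]. The error equation can also be read as a gradient flow with a relative error, a model studied for a fixed objective in optimization (see [11]). Here the objective itself switches. To our knowledge, no gain-scheduling margin has been determined for an SF-GVF.

**Contributions:** 1) We prove an angle inequality of Kantorovich type, which yields an explicit nonquadratic Lyapunov function. It matches the averaging test whenever $R\ge n-1$. 2) For the field of [4], we deduce the exact margin for $n\le34$ and an enclosure for $n\ge35$. Common quadratic Lyapunov functions certify only $R<17+12\sqrt2$, in every dimension. 3) For $n\le9$, we find the optimal gain-independent bound on the path error. It is about $1.061$ times the initial error in the plane and $1.134$ times in space, whereas the factor in [4] is $\sqrt{\max_i k_i/\min_i k_i}$.

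## II. Preliminaries

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the vector of ones, and $e_j$ is the $j$-th basis vector. As in [4], the desired path is $\mathcal P=f(\mathbb R)\subset\mathbb R^n$, where $f\in C^2$, $f'$ and $f''$ are bounded, and $\|f'\|$ is bounded away from zero. A PPS is a $C^1$ function $v_d:\mathbb R\to\mathbb R_{\ge0}$ with $v_d$ and $v_d'$ bounded.

Let $T=f'/\|f'\|$, $\phi=x-f(w)$ and $K=\operatorname{diag}(k_1,\dots,k_n)$. For a constant $m>0$, consider
$$
\dot x=v_d(w)T(w)-K\phi,\qquad
\dot w=\frac{v_d(w)+m\,T(w)^\top K\phi}{\|f'(w)\|}. \tag{1}
$$
The SF-GVF with PPS [4] is the case $m=1$. If $\|f'\|^2\equiv m$ and $v_d\equiv\sqrt m$, then (1) is the conventional SF-GVF [3], up to the orientation of $w$. In all cases,
$$
\dot\phi=-(I+mTT^\top)K\phi,\qquad \big|\|\dot x\|-v_d(w)\big|\le\|K\phi\|. \tag{2}
$$

The gains may depend on $t$, $x$ and $w$. We require only that they be measurable, bounded and nonnegative along the solution considered, and our estimates hold for every locally absolutely continuous solution. Along such a solution, (2) is a linear equation with bounded coefficients. Hence there is no finite-time escape, and $\phi$ vanishes either always or never. Define
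$$
\delta=\frac{m}{m+2},\qquad \rho=\sqrt{1-\delta^2},
$$
so that $\delta=1/3$ for the SF-GVF with PPS.

**Lemma 1.** *For $z\ne0$, as $T$ ranges over the unit vectors, $(I+mTT^\top)z$ ranges over all vectors $(1+\frac m2)(z+\delta\|z\|u)$ with $\|u\|=1$. Moreover, let $y=(|\phi_1|,\dots,|\phi_n|)^\top$ along a solution of (2). Then, for almost every $t$ and every $g\in\mathbb R^n_{\ge0}$,*
$$
g^\top\dot y\le-\left(1+\tfrac m2\right)\left(g^\top Ky-\delta\|g\|\,\|Ky\|\right). \tag{3}
$$

*Proof:* We have $I+mTT^\top=(1+\frac m2)\left(I+\delta(2TT^\top-I)\right)$, and $2TT^\top-I$ is orthogonal. It maps $z/\|z\|$ to a given unit vector $u$ if $T$ is parallel to $z/\|z\|+u$. If this sum vanishes, take $T\perp z$. Finally, $\dot y_i=\operatorname{sgn}(\phi_i)\dot\phi_i$ almost everywhere and $\|K\phi\|=\|Ky\|$, so (3) follows from the Cauchy–Schwarz inequality. $\square$

The number $\delta$ measures the coupling between the axes. For the field of [4], it is the same for all paths and parameterizations, so the following question has an answer that depends on $n$ alone.

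**Question:** How widely may the gains vary if convergence is to hold on every path, and how far can the robot stray in the meantime?

## III. The Gain-Scheduling Margin

**Definition 1 (Tolerated ratio).** The field (1) *tolerates* $R\ge1$ if there are $C,c>0$ such that
$$
\|\phi(t)\|\le Ce^{-ck_-t}\|\phi(0)\|,\qquad t\ge0,
$$
for all paths, PPSs, initial conditions, $k_->0$, and gains with $k_-\le k_i\le Rk_-$. The *margin* $R^*$ is the supremum of the tolerated ratios.

By (2), the speed error then also decays exponentially. The margin will be expressed through
$$
\delta_n(R)=
\begin{cases}
\dfrac{2\sqrt R}{R+1}, & 1\le R\le n-1,\\[3mm]
\dfrac{R+n-1}{\sqrt{n(R^2+n-1)}}, & R\ge n-1.
\end{cases}\tag{4}
$$
This function is continuous and decreases strictly from $1$ to the limit $1/\sqrt n$. Set $\theta=1$ if $R\le n-1$, and $\theta=nR/(R^2+n-1)$ otherwise.

In view of (3), we need a function whose gradient makes a small angle with $Ky$ for all admissible $K$ at once. The next lemma supplies its gradient.

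**Lemma 2 (Angle inequality).** *Let $y\in\mathbb R^n_{\ge0}$ and $g=\theta y+(1-\theta)\mathbf 1$, and suppose that $\|g\|^2=n$. Then every diagonal $K$ with entries in $[1,R]$ satisfies*
$$
g^\top Ky\ge\delta_n(R)\,\|g\|\,\|Ky\|. \tag{5}
$$

*Proof:* If $R\le n-1$, then $g=y$ and (5) is Kantorovich's inequality [12]. Indeed, $\sum_i(k_i-1)(R-k_i)y_i^2\ge0$ gives
$$
(R+1)\,y^\top Ky\ge\|Ky\|^2+R\|y\|^2\ge2\sqrt R\,\|y\|\,\|Ky\|.
$$

Now let $R>n-1$. Put $E_1=R+n-1$, $E_2=R^2+n-1$ and $\beta=E_1/\sqrt{E_2}=\sqrt n\,\delta_n(R)$. Direct expansion gives
$$
1-\theta=\frac{(R-1)(R-n+1)}{E_2},\quad
1+\theta=\frac{(R+1)E_1}{E_2},\quad
n-\beta^2=\frac{(n-1)(R-1)^2}{E_2}. \tag{6}
$$
In particular, $0<\theta<1$ and $\beta^2<n$. Write $A=\|y\|^2$, $\ell=\mathbf 1^\top y$ and $G=g^\top y=\theta A+(1-\theta)\ell$. The triangle inequality for $g$ and the expansion of $\|g\|^2=n$ give, respectively,
$$
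A\ge n,\qquad G=n+\tfrac{\theta}{2}(A-n). \tag{7}
$$

The function $g^\top Ky-\beta\|Ky\|$ is concave in $K$. We may therefore assume that $k_i=R$ on an index set $S$ and $k_i=1$ elsewhere. Let $s=(\sum_{i\in S}y_i^2)^{1/2}$, and define
$$
h(s)=\theta s+1-\theta,\qquad H(s)=(R-1)s\,h(s).
$$
Since $\sum_{i\in S}y_i\ge s$, we have $g^\top Ky\ge G+H(s)$. Also, $\|Ky\|^2=A+(R^2-1)s^2$. It thus suffices to prove, with $A$ and $G$ fixed, that
$$
\Delta(s):=(G+H(s))^2-\beta^2\left(A+(R^2-1)s^2\right)\ge0\quad\text{for all }s\ge0.
$$

*1) The case $A=G=n$.* Denote the resulting function by $\Sigma(s)$. Put $D=(R^2-1)/E_2$, $\nu=\theta/(1+\theta)$, $\tau=s-1$ and $X=1+D\tau$. By (6),
$$
n+H(s)=E_1(X+D\nu\tau^2),\qquad
\beta^2\left(n+(R^2-1)s^2\right)=E_1^2\left(X^2+D(1-D)\tau^2\right).
$$
Therefore,
$$
\Sigma(s)=E_1^2D\tau^2\left[2\nu X+D\nu^2\tau^2-(1-D)\right].
$$
The bracket has derivative $2\nu D(1+\nu\tau)>0$ for $s\ge0$. It is positive at $s=0$, because $\Sigma(0)=n(n-\beta^2)>0$. Hence $\Sigma(s)\ge0$ for all $s\ge0$.

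*2) The value at $s=0$.* Using $\|g\|^2=n$, $\ell^2\ge A$ and $(R-n+1)^2\le E_2$, we obtain
$$
\frac{G^2}{A}=n-(1-\theta)^2\left(n-\frac{\ell^2}{A}\right)
\ge n-\frac{(n-1)(R-1)^2}{E_2}=\beta^2.
$$
Thus $\Delta(0)\ge0$.

*3) The general case.* By (7),
$$
\Delta(s)=\Sigma(s)+(A-n)\left[\theta(n+H(s))-\beta^2\right]+\tfrac{\theta^2}{4}(A-n)^2.
$$
So $\Delta(s)\ge0$ whenever $\theta(n+H(s))\ge\beta^2$. This condition holds at $s=1$, since $nR\ge E_1$, and $H$ is increasing. It only remains to treat $0<s<s_1$, where $s_1\le1$ solves $\theta(n+H(s_1))=\beta^2$. Define
$$
\psi(s)=\frac{\Delta(s)-\Delta(0)}{(R-1)s^2}=\frac{2Gh(s)}{s}+(R-1)h(s)^2-\beta^2(R+1).
$$
Its derivative is $\psi'(s)=2s^{-2}\left[\theta sH(s)-G(1-\theta)\right]$. On $(0,s_1]$,
$$
\theta sH(s)\le\theta H(s_1)=\beta^2-\theta n\le n(1-\theta)\le G(1-\theta).
$$
Hence $\psi(s)\ge\psi(s_1)$, which means that
$$
\Delta(s)\ge\left(1-\frac{s^2}{s_1^2}\right)\Delta(0)+\frac{s^2}{s_1^2}\Delta(s_1)\ge0.\qquad\square
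$$

**Theorem 1 (Convergence).** *Suppose that $\delta\le\delta_n(R)$ and $0<k_-\le k_i\le Rk_-$. Then every solution of (1) satisfies*
$$
\|\phi(t)\|\le\sqrt n\,e^{-ck_-t}\|\phi(0)\|,\qquad
c=\left(1+\frac m2\right)\left(1-\frac{\delta}{\delta_n(R)}\right).
$$
*In particular, $R$ is tolerated if $\delta<\delta_n(R)$.*

*Proof:* For $y\in\mathbb R^n_{\ge0}\setminus\{0\}$, let $V(y)$ be the unique positive number such that
$$
\hat y=y/V(y),\qquad g=\theta\hat y+(1-\theta)\mathbf 1
$$
satisfy $\|g\|^2=n$. Since $g^\top\hat y>0$, the implicit function theorem shows that $V$ is smooth, with $\nabla V=g/(g^\top\hat y)$. The triangle inequality gives $\|\hat y\|\ge\sqrt n$, and $\mathbf 1^\top g\le n$ gives $\|\hat y\|\le\mathbf 1^\top\hat y\le n$. Therefore,
$$
\|y\|/n\le V(y)\le\|y\|/\sqrt n. \tag{8}
$$
Apply (3), and then Lemma 2 to $\hat y$ and $K/k_-$. For almost every $t$,
$$
\dot V\le-\left(1+\frac m2\right)\frac{g^\top Ky-\delta\|g\|\|Ky\|}{g^\top\hat y}
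\le-c\,\frac{g^\top Ky}{g^\top\hat y}\le-ck_-V.
$$
Integration and (8) complete the proof. $\square$

For the converse, we first show that switching signals in (2) can be reproduced by actual paths.

**Lemma 3 (Realization).** *Let $T(t)$ be a unit-vector step function and $K(t)$ a positive diagonal step function on $[0,t_1]$. Let $\Phi$ be the corresponding transition matrix of (2). For every $\varepsilon>0$ and $v_0>0$, there exist*

- *a smooth non-self-intersecting path with $\|f'\|\equiv v_0$,*
- *a smooth schedule $K(w)$ within the same gain bounds, and*
- *a solution of (1) with $v_d\equiv v_0$,*

*such that*
$$
\operatorname{dist}(x(t_1),\mathcal P)\ge(\|\Phi\|-\varepsilon)\|\phi(0)\|,\qquad
\|\phi(0)\|=\operatorname{dist}(x(0),\mathcal P)>0.
$$

*Proof:* Choose a unit vector $\phi_0$ with $\|\Phi\phi_0\|=\|\Phi\|$. Extend $T$ by a constant orthogonal to $\phi_0$ for $t\le0$, and by a constant orthogonal to $\Phi\phi_0$ for $t\ge t_1$. Extend $K$ by constants.

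Choose a vector $b$ that is orthogonal to none of the finitely many values of $T$. Since (2) involves only $TT^\top$, we may change signs so that $b^\top T>0$. Smooth the jumps on short subintervals of $[0,t_1]$, preserving $\|T\|=1$, $b^\top T>0$ and the gain bounds. The new transition matrix $\tilde\Phi$ is arbitrarily close to $\Phi$.

Put $f(w)=v_0\int_0^wT(\sigma)\,d\sigma$, and use the schedule $K(w)$. The path is a smooth graph over a line. Hence, locally uniformly in $w$, the distance from $f(w)+z$ to $\mathcal P$ is $\|(I-TT^\top)z\|+o(\|z\|)$. It equals $\|z\|$ for small $z\perp T(w)$.

Start from $w(0)=0$ and $\phi(0)=\eta\phi_0$. Smooth dependence on initial conditions gives $w(t_1)=t_1+O(\eta)$ and $\phi(t_1)=\eta\tilde\Phi\phi_0+O(\eta^2)$. Since $T(t_1)\perp\Phi\phi_0$, the claim follows for small $\eta>0$. $\square$

**Theorem 2 (Loss of stability).** *Suppose that there are integers $1\le r<p\le n$ such that $\alpha=r/p$ satisfies*
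$$
\delta\sqrt{1-\alpha+\alpha R^2}\ \ge\ 1-\alpha+\alpha R. \tag{9}
$$
*Then $R$ is not tolerated. If (9) is strict, then for every $v_0>0$ there are a smooth closed path with $\|f'\|\equiv v_0$ and a smooth periodic schedule $1\le k_i(w)\le R$ for which $\phi=0$ is unstable under (1) with $v_d\equiv v_0$.*

*Proof:* Let $q=e_1+\dots+e_p$. For $j=1,\dots,p$, let $K_j$ have the gain $R$ on the $r$ indices $j,\dots,j+r-1$, taken cyclically in $\{1,\dots,p\}$, and the gain $1$ elsewhere. By Lemma 1, there is a unit vector $T_j$ such that $B_j=-(I+mT_jT_j^\top)K_j$ satisfies
$$
B_jq=-\left(1+\tfrac m2\right)\left(K_jq-\delta\|K_jq\|\,q/\sqrt p\right).
$$
The average $B=\frac1p\sum_jB_j$ therefore has the eigenvector $q$, with eigenvalue
$$
\lambda=\left(1+\tfrac m2\right)\left(\delta\sqrt{1-\alpha+\alpha R^2}-(1-\alpha+\alpha R)\right)\ge0.
$$
Using the $p$ modes in turn, each for a time $\tau/p$, gives a transition matrix $\Phi_\tau=I+\tau B+O(\tau^2)$. For each fixed $t_1$, we have $\Phi_{t_1/N}^N\to e^{t_1B}$ as $N\to\infty$, and $\|e^{t_1B}\|\ge1$. Lemma 3 then excludes the estimate in Definition 1.

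If $\lambda>0$, fix $\tau$ so small that $\Phi_\tau$ has spectral radius greater than one. Use the tangents $T_1,\dots,T_p,-T_1,\dots,-T_p$ periodically, with their gains. Smooth the jumps while preserving $T(t+\tau)=-T(t)$ and $K(t+\tau)=K(t)$. Then $f(w)=v_0\int_0^wT$ is $2\tau$-periodic.

In the coordinates $(\phi,\,w\bmod 2\tau)$, the set $\phi=0$ is a periodic orbit of (1). The derivative of its Poincaré map is close to $\Phi_\tau^2$, so it has an eigenvalue outside the unit circle. The orbit is therefore unstable. $\square$

The choice $r=1$, $p=n$ in (9) gives the second branch of (4). Hence Theorems 1 and 2 match:
$$
\text{for }R\ge n-1,\quad R\text{ is tolerated}\iff\delta<\delta_n(R). \tag{10}
$$

**Corollary 1 (Margin of the SF-GVF with PPS).** *Let $m=1$, and for $n\ge10$ put*
$$
R_n=\frac{9(n-1)+n\sqrt{8(n-1)}}{n-9}.
$$

1. *If $n\le9$, every ratio is tolerated.*
2. *If $10\le n\le34$, then $R$ is tolerated if and only if $R<R_n$.*
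3. *If $n\ge35$, then $17+12\sqrt2\le R^*\le R_{35}<17+12\sqrt2+10^{-5}$. Moreover, $R^*\to17+12\sqrt2$ as $n\to\infty$.*

*Proof:* For $n\le9$, we have $\delta_n(R)>1/\sqrt n\ge1/3$, and Theorem 1 applies.

For $n\ge10$, the number $R_n$ is the root greater than one of $n(R^2+n-1)=9(R+n-1)^2$. The value $\delta_n(n-1)=2\sqrt{n-1}/n$ exceeds $1/3$ exactly when $n\le34$. In that case $R_n>n-1$, and the second claim follows from Theorem 1 and (10).

For $n\ge35$, the root of $\delta_n(R)=1/3$ lies on the first branch and equals $17+12\sqrt2=33.970562\ldots$ Theorem 2 with $r=1$ and $p=35$ gives $R^*\le R_{35}=33.970568\ldots$ Finally, if $R>17+12\sqrt2$, then (9) is strict at $\alpha=1/(R+1)$. It is therefore strict at a nearby rational $r/p$, which is available for all $n\ge p$. $\square$

*Remark 1.* A common quadratic Lyapunov function cannot give the first two claims. The matrices in (2) form a family invariant under conjugation by signed permutations. Averaging over this group turns any common quadratic Lyapunov function into a multiple of $\|\phi\|^2$. Kantorovich's inequality is attained in every dimension $n\ge2$. By Lemma 1, $\|\phi\|^2$ is thus a strict common Lyapunov function only if $\delta<2\sqrt R/(R+1)$. For $m=1$, this means $R<17+12\sqrt2$. $\triangleleft$

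## IV. Optimal Bound on the Path Error

We now drop the restriction on the ratio and allow gains to vanish.

**Theorem 3 (Gain-independent bound).** *Suppose that $n\delta^2\le1$. For all paths, PPSs and bounded nonnegative gains, every solution of (1) satisfies*
$$
\operatorname{dist}(x(t),\mathcal P)\le\|\phi(t)\|\le C_n\|\phi(0)\|,\qquad
C_n=\frac1{\sqrt{1-(n-1)\delta^2}}.
$$
*No smaller constant bounds the left-hand side, even for smooth positive schedules $K(w)$ and initial conditions with $\|\phi(0)\|=\operatorname{dist}(x(0),\mathcal P)$. For $m=1$, the hypothesis is $n\le9$, and $C_n=3/\sqrt{10-n}$.*

*Proof:* *1) Upper bound.* Fix a unit vector $a$, and let $g_i(\tau)=\max\{|a_i|,\tau\}$. The function $\tau-\delta\|g(\tau)\|$ is negative at $\tau=0$. It is nonnegative at $\tau=\max_i|a_i|$, because $\delta\sqrt n\le1$. Choose a zero $\tau$ in this interval, and write $g=g(\tau)$.

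Every entry of $g$ is at least $\delta\|g\|$, and the largest entry of $|a|$ is unchanged. Hence
$$
\|g\|^2\le1+(n-1)\delta^2\|g\|^2,
$$
that is, $\|g\|\le C_n$. Moreover,
$$
g^\top Ky\ge\delta\|g\|\,\mathbf 1^\top Ky\ge\delta\|g\|\,\|Ky\|.
$$
By (3), $g^\top y$ is nonincreasing. It follows that
$$
a^\top\phi(t)\le g^\top y(t)\le g^\top y(0)\le C_n\|\phi(0)\|.
$$
Since $a$ is arbitrary, the bound follows. The argument uses only (2), so it also bounds every transition matrix of that equation.

*2) Optimality.* Fix an index $j$ and a unit vector $u\perp e_j$. Apply Lemma 1 with $z=e_j$ and the unit vector $-\delta e_j-\rho u$. This gives a $T$ for which $(I+mTT^\top)e_j$ is a positive multiple of $e_j-(\delta/\rho)u$. With this $T$ and $K=e_je_j^\top$, the transition matrix converges as $t\to\infty$ to
$$
\Pi=I-\left(e_j-\tfrac\delta\rho u\right)e_j^\top.
$$
By continuity, every finite product of such matrices is a limit of transition matrices with positive step gains.

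The matrix $\Pi^\top$ replaces the $j$-th entry of a vector $g$ by $(\delta/\rho)u^\top g$ and preserves the other entries. Choosing $u$ parallel to $g-g_je_j$ gives the update
$$
g_j\leftarrow\tfrac\delta\rho\,\|g-g_je_j\|.
$$
Start from $g=e_1$ and apply these updates cyclically for $j=2,\dots,n$. Each update is monotone in the other entries, so by induction no entry decreases. By part 1), the entries are bounded.

The limit satisfies $g_1=1$ and $\rho^2g_j^2=\delta^2(\|g\|^2-g_j^2)$ for $j\ge2$. Thus $g_j=\delta\|g\|$ for $j\ge2$, and $\|g\|=C_n$. Hence there are transition matrices with norms arbitrarily close to $C_n$, and Lemma 3 completes the proof. $\square$

**Corollary 2 (Intermittent correction).** *Suppose that $n\delta^2<1$, which for $m=1$ means $n\le8$. Consider a solution on $[0,\infty)$ with bounded nonnegative gains such that $\int_0^\infty k_i\,dt=\infty$ for every $i$. Then the path error and the speed error converge to zero.*

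*Proof:* Taking $g=\mathbf 1$ in (3) gives
$$
\frac{d}{dt}\,\mathbf 1^\top y\le-\left(1+\tfrac m2\right)(1-\delta\sqrt n)\sum_ik_i|\phi_i|.
$$
Thus $K\phi$ is integrable. By (2), so is $\dot\phi$, and $\phi$ has a limit. A nonzero $i$-th entry of this limit would force $\int_0^\infty k_i\,dt<\infty$. The claim about the speed follows from (2). $\square$

*Remark 2.* The second-order controller of [4] multiplies the field by a scalar $\mu\in(0,1]$ and tracks it with a velocity error $e_v$. This gives $\dot\phi=-(I+TT^\top)\mu K\phi+e_v$. Since $\mu K$ is again a gain schedule, variation of constants yields, for $n\le9$,
$$
\|\phi(t)\|\le\frac3{\sqrt{10-n}}\left(\|\phi(0)\|+\int_0^t\|e_v\|\,d\sigma\right).
$$
This estimate holds during acceleration saturation as well, but it does not assert that $e_v$ converges. $\triangleleft$

## V. Comparison with the Conventional SF-GVF

Consider the conventional SF-GVF on paths with $\|f'\|^2\equiv m$. Lemma 3 and Theorem 2 apply within this class, with $v_0=\sqrt m$. The margin is infinite if $n\delta^2\le1$. If $1/\sqrt n<\delta\le2\sqrt{n-1}/n$, solving $\delta_n(R)=\delta$ in (10) gives
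$$
R^*=\frac{n-1+n\delta\rho\sqrt{n-1}}{n\delta^2-1}.
$$
In the plane, the margin is therefore finite exactly when $m>2+2\sqrt2$, and then
$$
R^*=\frac{m+2\sqrt{m+1}}{m-2\sqrt{m+1}}.
$$
It tends to one as the parameterization becomes faster. Table I evaluates these formulas.

**Table I. Gain-scheduling margins $R^*$ (rounded).**

| Field | $n=2$ | $n=3$ |
|---|---|---|
| SF-GVF with PPS, any admissible parameterization | $\infty$ | $\infty$ |
| Conventional SF-GVF, $\lVert f'\rVert^2=3$ | $\infty$ | $50.46$ |
| Conventional SF-GVF, $\lVert f'\rVert^2=8$ | $7$ | $4.39$ |
| Conventional SF-GVF, $\lVert f'\rVert^2=24$ | $2.43$ | $2.25$ |

The rescaling introduced in [4] for invariance thus has a second effect: it removes any limit on the gain ratio for planar and spatial paths. For paths in larger configuration spaces a limit returns. By Corollary 1, it is about $165.85$, $70.52$ and $37.96$ for $n=10$, $12$ and $20$, respectively.

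## VI. Conclusion

The SF-GVF with PPS tolerates every ratio of independently scheduled gains precisely in dimensions up to nine. In those dimensions, the optimal bound on the growth of the path error is $3/\sqrt{10-n}$. We have determined the margin exactly for $10\le n\le34$. For $n\ge35$, we have only enclosed it in an interval of length less than $10^{-5}$. Our extremal examples use rapidly turning paths and rapidly changing gains, and the margins under prescribed bounds on these rates remain to be found.
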